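# The Trade-off between Function and Gradient Evaluations in Deterministic Quasar-Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much a limited number of function values helps a deterministic gradient method. Let $f$ be $\gamma$-quasar-convex with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. With $T\ge1/\gamma$ gradient evaluations and $V$ function evaluations, in dimension at least $9T+V+1$, the smallest worst-case error is

$$\frac{LR^2}{\gamma T\,(1+\gamma\min\{V,T\})}$$

up to factors polylogarithmic in $T$. For star-convex functions and $1\le V\le T$, this is the product law $LR^2/(TV)$. The upper bound comes from a new algorithm that works in every dimension and stores a fixed number of vectors. In dimension at least $9T+2V+1$, the lower bound holds even if each function evaluation is replaced by an exact line search. We also prove the corresponding trade-off for strongly quasar-convex functions.

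## 1 Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

and write $g=\nabla f$. A conjugate gradient method searches along $d_k=-g_k+\beta_kd_{k-1}$. The PRP choice $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$ [1, 2] uses only gradients. Yuan et al. [3], following [4], bring function values into $\beta_k$ through

$$\rho_{k-1}=2[f(x_{k-1})-f(x_k)]+(g_k+g_{k-1})^T(x_k-x_{k-1}),$$

which compares the actual decrease with the decrease predicted by the gradients. They measure cost by adding the numbers of function and gradient evaluations. Their second algorithm, for equations, uses no objective values. Their convergence theorems do not say what the function values contribute. We ask what accuracy is possible when the two kinds of evaluation have separate budgets.

For smooth convex functions, the optimal order is reached without function values [5]. For stationary points of general smooth functions in high dimension, gradient descent is optimal even when function values are available [6]. We study the intermediate class defined by

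$$g(x)^T(x-x^*)\ge\gamma\,(f(x)-f^*)+\frac{\gamma\mu}{2}\|x-x^*\|^2\qquad\text{for all }x,\tag{2}$$

where $x^*$ is a minimizer, $f^*=f(x^*)$, $0<\gamma\le1$ and $\mu\ge0$. For $\mu=0$ these functions are called quasar-convex [7, 8], and star-convex if also $\gamma=1$ [9]. For $\mu>0$ they are strongly quasar-convex.

Let $g$ be $L$-Lipschitz, and let $x^*$ be within distance $R$ of the starting point. Gradient descent has error $O(LR^2/(\gamma T))$ after $T$ steps [10]. Hinder, Sidford and Sohoni [8] reach $O(LR^2/(\gamma T)^2)$, up to logarithms, by using function values in every iteration. They also show that this order is optimal for deterministic methods. Wang and Wibisono [11] reach the same order with randomization and no function values, so our question concerns deterministic methods.

Chewi, Bubeck and Salim [12] separate oracles with and without function values for stationary points in one dimension. A budget of function values is considered in [13] for stepsize rules of gradient descent on convex functions. We know of no earlier matching bounds for two separate budgets on the class (2).

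Let $\mathcal E(T,V)$ be the smallest worst-case value of $f(\hat x)-f^*$, for $\mu=0$, over deterministic methods that return $\hat x$ after at most $T$ gradient and $V$ function evaluations. Put

$$\Pi=\gamma T\,(1+\gamma\min\{V,T\}).$$

Our main result is that, for $\gamma T\ge1$ and $n\ge9T+V+1$,

$$\frac{c}{\log^5(4T)}\,\frac{LR^2}{\Pi}\ \le\ \mathcal E(T,V)\ \le\ C\log^2(4T)\,\frac{LR^2}{\Pi}.\tag{3}$$

Throughout, $c$ and $C$ denote positive absolute constants. For example, if $\gamma=1$ and $V\approx\sqrt T$, the deterministic methods above guarantee only the order $T^{-1}$. By (3), the optimal order is $T^{-3/2}$ up to logarithms.

Section 2 presents the new algorithm, and Section 3 proves the upper bound. Section 4 constructs a resisting oracle, and Section 5 proves the lower bound. Section 6 treats $\mu>0$.

## 2 New algorithm for unconstrained optimization

The method of [8] keeps two points $x_j$ and $z_j$. In every iteration it searches the segment between them for a suitable point $y$. It then takes a gradient step from $y$ and moves $z_j$ along $-g(y)$. Thus every gradient step requires a search. We let one search serve $m$ gradient steps. Our outer potential is the usual one for accelerated methods [5, 8, 14].

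Fix $z$ and $\tau>0$, and define

$$w_\xi(s)=z+e^{-s\tau}(\xi-z),\qquad \Gamma(\xi)=w_\xi(1)-\frac1L\,g(w_\xi(1)).$$

The map $\Gamma$ moves $\xi$ slightly toward $z$ and then takes a gradient step. We apply it $m$ times without evaluating $f$. Afterwards we locate a step on which $f$ decreased no more than average. Inside that step we search a curve of proximal points [15] whose proximal parameter grows from $0$ to $1/(2L)$. This produces a point $y$ at which

$$Q(y)=\tau\,g(y)^T(z-y)-\frac{\|g(y)\|^2}{4L}\tag{4}$$

is at least the average change of $f$, up to a small error. The negative term in (4) permits a long step for $z$.

To *bisect* an interval for a function $h$ means to evaluate $h$ at the midpoint and keep a half on which the increment $h(\text{right end})-h(\text{left end})$ is largest.

**Algorithm 2.1 (search)**

**Step 0:** The input consists of $x,z,\tau$, a power of two $m$, and a positive integer $p$.

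**Step 1:** Set $\xi_0=x$ and $\xi_{k+1}=\Gamma(\xi_k)$ for $0\le k<m$.

**Step 2:** Bisect $\{0,\dots,m\}$ for $k\mapsto f(\xi_k)$ until a pair $\{k,k+1\}$ remains. Recompute each midpoint from the current left end. Set $w=w_{\xi_k}$.

**Step 3:** For $0<s<1$, let $\tilde y(s)$ be the result of $p$ iterations of $y\mapsto w(s)-\frac{s}{2L}g(y)$, started at $w(s)$. Put

$$\tilde\psi(s)=f(\tilde y(s))+\frac Ls\|\tilde y(s)-w(s)\|^2 .$$

Also put $\tilde y(0)=\xi_k$, $\tilde\psi(0)=f(\xi_k)$ and $\tilde\psi(1)=f(\xi_{k+1})$. Bisect $[0,1]$ for $\tilde\psi$ exactly $p$ times, obtaining $[s_1,s_2]$.

**Step 4:** Return $\xi_m$ and $y=\tilde y(s_1)$.

**Algorithm 2.2 (main algorithm)**

**Step 0:** Given $L,\gamma$, a starting point, and integers $T\ge1$, $V\ge0$, set

$$p=\lceil4\log_2(2T)\rceil,\qquad N=\min\left\{\left\lfloor\frac V{2p}\right\rfloor,\left\lfloor\frac T{12p^2}\right\rfloor\right\},\qquad T_0=\lceil T/2\rceil .$$

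If $N\ge1$, let $m$ be the largest power of two not exceeding $T/(6N)$.

**Step 1:** Take $T_0$ steps $x\mapsto x-g(x)/L$. Call the result $x_0=z_0$. Set $A_0=(1+\gamma T_0)/L$ and $j=0$.

**Step 2:** If $j=N$, return $x_N$. Otherwise set $\tau_j=(2LmA_j)^{-1/2}$ and $a_j=1/(2L\tau_j)$.

**Step 3:** Run Algorithm 2.1 with $x_j,z_j,\tau_j,m,p$, obtaining $\xi_m$ and $y_j$. Let $x_{j+1}$ be whichever of these has the smaller function value.

**Step 4:** Set $z_{j+1}=z_j-a_jg(y_j)$ and $A_{j+1}=A_j+\gamma a_j$. Increase $j$ by one and return to Step 2.

The algorithm stores a fixed number of vectors and does not use $R$ or $f^*$.

For Section 6 we also form a weighted average $\bar x$. Each point at which $g$ is evaluated in Step 1 has weight $\gamma/L$, and $y_j$ has weight $\gamma a_j$. The total weight is $A_N-1/L$.

## 3 Global convergence analysis

**Assumption 3.1**

1. The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$.
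2. Inequality (2) holds for a minimizer $x^*$ within distance $R$ of the starting point.

This assumption is in force throughout the section. Write $\delta(x)=f(x)-f^*$. Let $\Sigma_j$ be the weighted sum of $\frac\mu2\|\cdot-x^*\|^2$ over the points entering $\bar x$ before iteration $j$. Define

$$\Phi_j=\tfrac12\|z_j-x^*\|^2+A_j\delta(x_j)+\Sigma_j .$$

**Lemma 3.1** *We have $\Phi_0\le R^2$.*

**Proof** A step $x^+=x-g(x)/L$ satisfies $\|g(x)\|^2\le2L(\delta(x)-\delta(x^+))$. Together with (2), this gives

$$\tfrac12\|x^+-x^*\|^2+\frac{\delta(x^+)+\gamma\delta(x)}L+\frac{\gamma\mu}{2L}\|x-x^*\|^2\le\tfrac12\|x-x^*\|^2+\frac{\delta(x)}L .$$

Sum over Step 1. The values of $\delta$ do not increase, and the first is at most $LR^2/2$. ∎

**Lemma 3.2** *Let $E(\xi)=\|\xi-x^*\|^2+4\delta(\xi)/L$. If $\tau\le1/8$, then*

$$E(\Gamma(\xi))\le E(\xi)+\tfrac18\|z-x^*\|^2 .$$

**Proof** Put $\beta=1-e^{-\tau}\le1/8$ and $w=\xi+\beta(z-\xi)$. Since $g(w)^T(w-x^*)\ge0$,

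$$\|\Gamma(\xi)-x^*\|^2\le\|\xi-x^*\|^2+\beta\|z-x^*\|^2-\beta(1-\beta)\|z-\xi\|^2+\frac{\|g(w)\|^2}{L^2}.$$

Smoothness and Young's inequality give

$$\begin{aligned}f(\Gamma(\xi))&\le f(\xi)+g(w)^T(w-\xi)+\frac L2\|w-\xi\|^2-\frac{\|g(w)\|^2}{2L}\\&\le f(\xi)+\frac{3L}2\beta^2\|z-\xi\|^2-\frac{\|g(w)\|^2}{4L}.\end{aligned}$$

Add $4/L$ times the second inequality to the first. The coefficient of $\|z-\xi\|^2$ is then $-\beta(1-7\beta)\le0$. ∎

The next lemma is the main step of the upper bound.

**Lemma 3.3** *Let $\tau\le1/8$, and suppose that $z,\xi_0,\dots,\xi_m$ lie within distance $r$ of $x^*$. Then the output of Algorithm 2.1 satisfies $\|y-x^*\|\le(1+2^{-p})r$ and*

$$Q(y)\ge\frac{f(\xi_m)-f(\xi_0)}m-3\cdot2^{-p}Lr^2.\tag{5}$$

**Proof** Put $\Delta=(f(\xi_m)-f(\xi_0))/m$. Step 2 ensures that $f(\xi_{k+1})-f(\xi_k)\ge\Delta$. For $0<s\le1$, let

$$\psi(s)=\min_u\Big\{f(u)+\frac Ls\|u-w(s)\|^2\Big\}.$$

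The objective is strongly convex. Its minimizer $y(s)$ is the fixed point of the map in Step 3, which is a contraction with factor $1/2$. Set $y(0)=\xi_k$ and $\psi(0)=f(\xi_k)$.

By (2), $\|y(s)-x^*\|\le\|w(s)-x^*\|\le r$. Hence $\|g(y(s))\|\le Lr$ and $\|y(s)-w(s)\|\le sr/2$. Since $\|w'(s)\|\le r/4$, subtracting two fixed-point equations gives

$$\|y(s)-y(s')\|\le\tfrac32r|s-s'|.\tag{6}$$

In particular, $\psi$ is continuous on $[0,1]$. We have $w'=\tau(z-w)$ and $w(s)=y(s)+\frac s{2L}g(y(s))$. The envelope theorem therefore gives, for $0<s<1$,

$$\psi'(s)=g(y(s))^Tw'(s)-\frac{\|g(y(s))\|^2}{4L}\le Q(y(s)).\tag{7}$$

We next compare $\tilde\psi$ with $\psi$. For $0<s<1$, contraction gives $\|\tilde y(s)-y(s)\|\le2^{-p}sr/2$. The objective defining $\psi(s)$ has a $(3L/s)$-Lipschitz gradient, so

$$0\le\tilde\psi(s)-\psi(s)\le\tfrac38\,4^{-p}Lr^2 .$$

The two functions agree at $s=0$. At $s=1$, the quadratic lower bound for $f$ at $w(1)$ gives

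$$\psi(1)\ge f(w(1))-\frac{\|g(w(1))\|^2}{2L}\ge f(\xi_{k+1})=\tilde\psi(1).$$

Step 3 ensures that $\tilde\psi(s_2)-\tilde\psi(s_1)\ge2^{-p}\Delta$. By these comparisons, the mean value theorem and (7), some $\bar s\in(s_1,s_2)$ satisfies

$$Q(y(\bar s))\ge\Delta-\tfrac38\,2^{-p}Lr^2 .$$

The output $y=\tilde y(s_1)$ satisfies $\|y-x^*\|\le(1+2^{-p})r$. By (6), it also satisfies $\|y-y(\bar s)\|\le2^{1-p}r$. Finally, (4) gives

$$|Q(y)-Q(y(\bar s))|\le\Big(4\tau+\frac34\Big)Lr\,\|y-y(\bar s)\|\le\tfrac52\,2^{-p}Lr^2 .$$

This proves (5). ∎

**Theorem 3.1** *Under Assumption 3.1, Algorithm 2.2 uses at most $T$ gradient evaluations and $V$ function evaluations, and*

$$f(x_N)-f^*\le\frac{432\,LR^2}{\gamma T(1+\gamma N)}.\tag{8}$$

*If $\mu>0$, then also*

$$\|\bar x-x^*\|^2\le\frac{864\,(L/\mu)\,R^2}{\gamma T(1+\gamma N)}.\tag{9}$$

**Proof** For $N=0$, both bounds follow from Lemma 3.1. Let $N\ge1$. Then $m>T/(12N)\ge p^2\ge32$, so $\tau_j\le1/8$.

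One iteration uses at most $2m+p^2+1\le3m$ gradients and at most $2+\log_2m+p\le2p$ function values. Both budgets are therefore respected.

Put $B_j=LA_j$ and $h=\gamma\sqrt{m/2}$. Then $B_{j+1}=B_j+h\sqrt{B_j}$ and $h\le\sqrt{B_0}$. Thus $\sqrt{B_j}$ increases by between $h/3$ and $h/2$ in each iteration. It follows that

$$1+\frac{\gamma T(1+\gamma N)}{216}\le B_N\le T^2.\tag{10}$$

Define $r_j^2=\|x_j-x^*\|^2+mR^2$. We prove by induction that

$$\Phi_j\le(1+j/N)R^2,\qquad r_j^2\le(1+2^{-p})^{2j}\,(2+(j+1)m)R^2 .$$

Lemma 3.1 gives the case $j=0$. Suppose that the bounds hold for some $j<N$. Then

$$\|z_j-x^*\|^2\le4R^2,\qquad \delta(x_j)\le2LR^2,\qquad r_j^2\le TR^2 .$$

By Lemma 3.2, every inner point satisfies

$$E(\xi_k)\le\|x_j-x^*\|^2+8R^2+mR^2/2\le r_j^2 .$$

Lemma 3.3 therefore applies with $r=r_j$. It gives $\|x_{j+1}-x^*\|\le(1+2^{-p})r_j$, which proves the bound for $r_{j+1}$.

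Since $a_j=1/(2L\tau_j)$ and $a_j/\tau_j=mA_j$, expanding the square gives

$$\tfrac12\|z_{j+1}-x^*\|^2=\tfrac12\|z_j-x^*\|^2-a_jg(y_j)^T(y_j-x^*)-mA_jQ(y_j).$$

Insert (2) and (5), and use $A_{j+1}\delta(x_{j+1})\le A_j\delta(\xi_m)+\gamma a_j\delta(y_j)$. We obtain

$$\Phi_{j+1}\le\Phi_j+3mB_j2^{-p}r_j^2\le\Phi_j+R^2/N,$$

where the last step uses $2^p\ge16T^4$ and $mN\le T$. This completes the induction.

Thus $\Phi_N\le2R^2$. Now (10) gives (8). Together with convexity of the squared norm, it also gives (9). ∎

Since $N+1\ge\min\{V,T\}/(12p^2)$, we have $\gamma T(1+\gamma N)\ge\Pi/(24p^2)$. This proves the upper bound in (3).

## 4 New resisting oracle

Resisting oracles that reveal one new direction per query are classical [16, 6]. Chewi et al. [12] hide increases of a function of one variable between the points at which its derivative is queried. We combine these ideas.

Inequality (2) forbids $f$ to increase toward $x^*$. We therefore make each hidden increase depend on a difference of two coordinates, one of which is still unknown to the method. The hidden increases are arranged in binary trees, and a function evaluation uses up at most one tree.

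We take the starting point to be $0$. We allow a stronger function oracle: a *value query* names an affine subspace of dimension at most $d$ and receives the entire restriction of $f$ to it. The case $d=0$ is an ordinary function evaluation, and $d=1$ includes an exact line search.

### Auxiliary functions

Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'\le2$. Define

$$\omega(s)=\int_{-\infty}^s\theta(u+1)\,du,\qquad \operatorname{smin}(u,v)=u-\omega(u-v),\qquad \chi(t)=\omega(-t-1),$$

$$\pi(t)=-1+\int_{-1}^t\theta(u+2)\,du,\qquad \varphi_{a,e}(t)=\int_t^\infty\theta(u-a+1)\,\theta(e+1-u)\,du\quad(a\le e).$$

These functions have the following properties.

- We have $\operatorname{smin}(u,v)\le\min\{u,v\}$, and $\operatorname{smin}(u,v)=u$ if $v\ge u+1$. Its two partial derivatives are nonnegative and sum to one.
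- The function $\chi$ is convex, vanishes on $[0,\infty)$, and has slope $-1$ on $(-\infty,-1]$.
- The function $\pi$ is nondecreasing, satisfies $\pi\ge-2$, and equals $t$ for $t\ge-1$.
- The function $\varphi_{a,e}$ is nonincreasing. It is constant on $(-\infty,a-1]$, has slope $-1$ on $[a,e]$, is convex on $[a,\infty)$, and vanishes on $[e+1,\infty)$.

A *staircase of level $\ell$* is a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$, with $\sigma'\le4$ and $|\sigma''|\le C2^\ell$.

Any $2^\ell-1$ prescribed numbers can be made zeros of $\sigma'$. To see this, split $[2,3]$ into $2^{\ell+1}$ equal intervals. Choose $2^\ell$ of them that have no prescribed number in their interior. On each of these, let $\sigma$ rise by $2^{-\ell}$ along a rescaled copy of $\theta$, and keep $\sigma$ constant elsewhere.

### Indices and coordinates

Let $\gamma T\ge1$ and $\bar V=\min\{V,T\}+1$. Let $J\ge1$ be the least integer with $2^J\ge T/\bar V$. Put

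$$M=2\bar V,\qquad P=M2^J,\qquad b=5J+4,\qquad K=16b(J+1)(1+\gamma M).$$

Then $2T\le P\le8T$ and $J\le\log_2(4T/\bar V)$.

For $0\le i\le P$, let the *level* $\ell(i)$ be the largest $\ell\le J$ such that $2^\ell$ divides $i$. Indices of level $J$ are *separators*, and the others are *inner*. For an inner index put $i^\pm=i\pm2^{\ell(i)}$. Both have higher level than $i$.

The inner indices between consecutive separators form a complete binary search tree. The ancestors of $i$ that are larger than $i$ are $i^+,(i^+)^+,\dots$, stopping before a separator. The smaller ancestors are obtained in the same way from $i^-$. Define

$$a_i=2+5(J-\ell(i)),\qquad \varphi_i=\varphi_{a_i,2b},\qquad h_i=\varphi_i(0).$$

Then $a_i\le b-2$ and $h_i\le2b$. For inner $i$ we have $a_{i^+}\le a_i-5$.

Let $\lambda_i^2=2^{\ell(i)}$ for $1\le i<P$, and let $\lambda_P^2=PJ$. Thus $\sum_i\lambda_i^2\le3PJ$. Given orthonormal vectors $u_1,\dots,u_P$, put

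$$t_i=u_i^Tx/\lambda_i,\qquad x^*=K\sum_{i=1}^P\lambda_iu_i .$$

### The function

For $i\ge1$, set $v_i=t_i$ if $i$ or $i^-$ is a separator. Otherwise set $v_i=\operatorname{smin}(t_i,\,v_{i^-}-b)$. Define

$$r_0=t_1+b,\qquad r_i=\operatorname{smin}(v_i,\,t_{i+1}+b)\quad(1\le i<P).$$

Set $W_i=1$ for separators. For inner $i$, given a staircase $\sigma_i$ of level $\ell(i)$, set

$$W_i=\big(1-\theta(t_{i^+}-a_{i^+})\big)W_{i^+},\qquad G_i=\varphi_i(r_i)-h_i+h_i\,\sigma_i\big(v_i-\pi(t_{i^+})\big).$$

The terms of the function are

$$F_i=\begin{cases}W_iG_i&\text{if $i$ is inner},\\ \varphi_i(r_i)&\text{if $i<P$ is a separator},\\ \gamma^{-1}\varphi_{2,\,K/4-1}(t_P)&\text{if }i=P.\end{cases}$$

Finally, put

$$H=(8bJ+1)\sum_{i=1}^P\chi(t_i),\qquad f(x)=F(t)=\sum_{i=0}^PF_i+H.\tag{11}$$

The vectors and staircases are chosen while the method runs.

**Algorithm 4.1 (resisting oracle)**

**Step 0:** Set a pointer $k=1$. To *advance* means to do the following.

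1. Choose a unit vector $u_k$ orthogonal to the earlier $u_i$ and to every point and subspace submitted so far.
2. Increase $k$ by one.
3. For each inner $i$ with $i^+=k$, choose $\sigma_i$ so that $\sigma_i'(v_i(x))=0$ for every gradient query $x$ submitted while the pointer was strictly between $i$ and $i^+$.

**Step 1:** On a gradient query, advance once and return the gradient of (11).

**Step 2:** On a value query, advance until the pointer is a separator, unless it already is one. Return the requested restriction of (11).

**Step 3:** When the method returns $\hat x$, regard $\hat x$ as submitted and advance until all vectors have been chosen.

Each $\sigma_i$ has at most $2^{\ell(i)}-1$ prescribed zeros of its derivative, so it exists. Lemma 5.4 shows that the answers do not depend on later choices.

## 5 Lower bound analysis

The first three lemmas hold for every choice of vectors and staircases. Call an inner index $i$ *active* at $t$ if $v_i\ge0$ and $t_l\le a_l+1$ for each $l$ in the chain $i^+,(i^+)^+,\dots$, up to and including the first separator.

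**Lemma 5.1** *If an inner index $i$ is not active, then $F_i$ vanishes near $t$. If it is active, then $0\le G_i\le2b$. Each tree has at most $J$ active indices. Consequently $f\ge0=f(x^*)$, and*

$$\gamma(F-H)\le3K/8.\tag{12}$$

**Proof** If $v_i<0$, then $r_i<0$ and $v_i-\pi(t_{i^+})<2$, so $G_i=0$ near $t$. If another condition in the definition fails, then $W_i=0$ near $t$.

Let $i$ be active. If $\varphi_i(r_i)=h_i$, then $G_i=h_i\sigma_i\in[0,h_i]$. Otherwise $v_i\ge r_i>a_i-1$, whereas $\pi(t_{i^+})\le a_i-4$. In that case $\sigma_i=1$ and $G_i=\varphi_i(r_i)\in[0,h_i]$.

Suppose that $i<i'$ are active in the same tree and neither is an ancestor of the other. Their lowest common ancestor $l$ lies between them. Activity of $i$ gives $t_l<b$. The definition of $v_{i'}$ gives $t_l\ge v_{i'}+b\ge b$, a contradiction. The active indices therefore lie on one path.

All terms of $F$ are now nonnegative, and all vanish at $t=(K,\dots,K)$. Moreover,

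$$F-H\le2bM(J+1)+\frac K{4\gamma},$$

which gives (12). ∎

Define the operator $D=\sum_i(t_i-K)\,\partial/\partial t_i$, so that $DF=g(x)^T(x-x^*)$.

**Lemma 5.2** *We have $DF\ge\gamma F$ everywhere. If $t_P\le K/8$, then $DF\ge\gamma F+K/8$.*

**Proof** We first estimate the individual terms.

For any of the functions used to build $v_i$ and $r_i$, write $Du=u-K+e(u)$. Then $e(t_i)=0$, and subtracting a constant from $u$ adds that constant to $e(u)$. With $s=u-v$, direct differentiation gives

$$e(\operatorname{smin}(u,v))=\omega(s)-s\omega'(s)+(1-\omega'(s))e(u)+\omega'(s)e(v).$$

The function $\omega(s)-s\omega'(s)$ increases from $0$ to $\omega(0)\le1$. Induction along smaller ancestors therefore gives $e(v_i)\ge0$ and $e(r_i)\le J(b+1)$.

Where $\varphi_i'(r_i)\ne0$, we have $r_i\le2b+1$ and hence $Dr_i\le-K/2$. Thus

$$D[\varphi_i(r_i)]\ge\tfrac K2|\varphi_i'(r_i)|.$$

Similarly, $DF_P\ge\frac K2|F_P'|$. Each factor of $W_i$ is nonincreasing and varies only below $K$, so $DW_i\ge0$. By Lemma 5.1, $G_iDW_i\ge0$.

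Consider a staircase term at a point where $\sigma_i'\ne0$. There $v_i\ge2+\pi(t_{i^+})\ge0$. If $t_{i^+}\ge-1$, then

$$D\big(v_i-\pi(t_{i^+})\big)\ge v_i-t_{i^+}\ge0 .$$

If $t_{i^+}<-1$, this derivative is at least $-K$, so the staircase term contributes at least $-8bK$ to $DF$.

An index $l$ equals $i^+$ for at most $J$ inner indices $i$. Convexity gives $D\chi(t_l)\ge\chi(t_l)+K|\chi'(t_l)|$. Hence $H$ compensates for all these negative contributions, and

$$DF\ge H+\frac K2\,\Theta,\qquad \Theta=\sum_{i<P}W_i|\varphi_i'(r_i)|+|F_P'(t_P)|+\#\{l:t_l<-1\}.\tag{13}$$

By (12), $\Theta\ge1$ implies $DF\ge\gamma F+K/8$. This covers the case in which some $t_l<-1$, and the case $2\le t_P\le K/8$. From now on assume that neither occurs. Since all $t_l\ge-1$, we have

$$v_i\ge a_i\ \Longrightarrow\ r_i\ge a_i\quad(1\le i<P),\qquad r_0\ge a_0.\tag{14}$$

*Case 1: some separator $s>0$ has $t_s<2b$.* Take the first such $s$. If $t_s\ge2$, then $s<P$ and $r_s\in[a_s,2b]$, so $\Theta\ge1$.

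Otherwise start from $(i_1,i_2)=(s-2^J,s)$. We maintain the conditions

$$W_{i_1}=W_{i_2}=1,\qquad t_{i_2}\le a_{i_2},\qquad i_1=0\ \text{ or }\ v_{i_1}\ge2b .$$

While $i_2-i_1>1$, let $i$ be the midpoint. Then $i^-=i_1$, $i^+=i_2$ and $W_i=1$. If $t_i>a_i$, the condition on $i_1$ gives $v_i\ge a_i$. There are three possibilities.

- If $t_i\le a_i$, replace $i_2$ by $i$.
- If $t_i>a_i$ and $v_i\ge2b$, replace $i_1$ by $i$.
- Otherwise $r_i\in[a_i,2b]$ by (14), so $\Theta\ge1$ and we stop.

If the process reaches $i_2=i_1+1$, then $a_{i_1}\le r_{i_1}\le t_{i_2}+b\le2b$. Again $\Theta\ge1$.

*Case 2: every separator $s>0$ has $t_s\ge2b$.* Then $t_P>K/8$, and all inner terms vanish. By (14), every remaining $F_i$ is evaluated on its convex part. Since $\varphi_i$ vanishes at $2b+1$ and $F_P$ vanishes at $K/4$, convexity gives

$$\varphi_i(r_i)\le\tfrac K2|\varphi_i'(r_i)|,\qquad F_P\le\tfrac K2|F_P'|.$$

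Thus (13) gives $DF\ge F\ge\gamma F$. ∎

**Lemma 5.3** *We have $\|\nabla^2f(x)\|\le CJ^2$ for all $x$.*

**Proof** All derivatives here are with respect to $x$. Let $i$ be inner, of level $\ell$. The gradient of $v_i$ is a convex combination of gradients of coordinates of level at least $\ell$. Hence $\|\nabla v_i\|\le2^{-\ell/2}$.

When $v_i\ne t_i$ as a function, the chain rule gives $\|\nabla^2v_i\|\le C2^{-\ell}+\|\nabla^2v_{i^-}\|$. Levels increase along this recursion, so $\|\nabla^2v_i\|\le C2^{-\ell}$. The function $\pi(t_{i^+})$ satisfies the same bounds.

These bounds offset $|\sigma_i''|\le C2^\ell$. The first two derivatives of $r_i$ are bounded by $C$. Therefore $G_i$ and its first two derivatives are bounded by $CJ$.

The factors of $W_i$ involve coordinates of distinct levels, and $\sum_\ell2^{-\ell/2}<\infty$. Thus $W_i$ and its first two derivatives are bounded by $C$. It follows that $\|\nabla^2F_i\|\le CJ$.

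Group each separator $s<P$ with the tree that follows it. By Lemma 5.1, the sum of the terms in this group has Hessian norm at most $CJ^2$. It depends only on coordinates with indices from $s$ to $s+2^J$. Each coordinate belongs to at most two groups, so the sum over all groups also has Hessian norm at most $CJ^2$.

Finally, $\|\nabla^2H\|\le CJ^2$ and $\|\nabla^2F_P\|\le C/(\gamma PJ)\le C$. ∎

**Lemma 5.4** *Suppose that $t_l(x)=0$ for all $l\ge k$.*

1. *If $\sigma_i'(v_i(x))=0$ whenever $i$ is inner and $i<k<i^+$, then $g(x)$ is determined by $x$, the vectors $u_1,\dots,u_k$, and the staircases with $i^+\le k$.*
2. *If $k$ is a separator, then $f(x)$ is determined by $x$, the vectors $u_1,\dots,u_{k-1}$, and the same staircases.*

**Proof** For $k\le i<P$ we have $r_i\le v_i\le0$. Hence every $F_i$ with $i\ge k$ equals a known constant near $x$. Every factor $1-\theta(t_l-a_l)$ with $l\ge k$ equals one near $x$. Also $\chi(0)=\chi'(0)=0$.

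For $i<k$, the function $r_i$ involves only $t_1,\dots,t_k$. If $i$ is a separator or $i^+\le k$, then $F_i$ is therefore a known function of these coordinates near $x$.

If $i<k<i^+$, then $W_i=1$ near $x$ and $\pi(t_{i^+}(x))=0$. The staircase term has zero gradient by hypothesis, which proves the first statement. When $k$ is a separator, no index satisfies $i<k<i^+$. This proves the second. ∎

**Theorem 5.1** *Let $\gamma T\ge1$ and $n\ge9T+(d+1)V+1$. Consider any deterministic method that makes at most $T$ gradient queries and $V$ value queries of dimension at most $d$. For all $L,R>0$, there is a $C^\infty$ function satisfying Assumption 3.1 with $\mu=0$ on which its output satisfies*

$$f(\hat x)-f^*\ge\frac{c\,LR^2}{\Pi\,J^5},\qquad J\le\log_2(4T/\bar V).$$

**Proof** Run Algorithm 4.1. A value query moves the pointer only if it is the first query or follows a gradient query. This happens at most $\bar V$ times. Before the output, the pointer is therefore at most

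$$1+T+\bar V(2^J-1)\le P .$$

Each new vector must be orthogonal to a subspace of dimension at most $P+T+(d+1)V<n$, so all choices are possible. Every query submitted at pointer $k$ has $t_l=0$ for $l\ge k$. By Lemma 5.4, all answers can be computed when they are required, and they are correct for the final function.

The vector $u_P$ is chosen after $\hat x$ is submitted. Hence $t_P(\hat x)=0$, and

$$f(\hat x)-f^*\ge F_P(0)\ge\frac{K/4-3}\gamma\ge\frac K{8\gamma}.$$

By Lemmas 5.1–5.3, $f$ satisfies (2) with $\mu=0$, and its gradient is $CJ^2$-Lipschitz. Also $\|x^*\|^2\le3K^2PJ$. These bounds are known in advance, so the oracle can rescale arguments and values to the prescribed $L$ and $R$. The error is then at least

$$\frac K{8\gamma}\cdot\frac{LR^2}{CJ^2\cdot3K^2PJ}.$$

Since $P\le8T$ and $K\le CJ^2(1+\gamma\min\{V,T\})$, the theorem follows. ∎

Taking $d=0$ completes the proof of (3).

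## 6 Strongly quasar-convex functions

For $\mu>0$, the same quantity $\Pi$ determines the cost of each constant-factor reduction of the distance to $x^*$.

**Theorem 6.1** *Let $\mu>0$, $\kappa=L/\mu$ and $\gamma T\ge1$. Let $S$ be a positive integer, and allow $ST$ gradient evaluations and $SV$ function evaluations.*

1. *If $\Pi\ge C\kappa\log^2(4T)$, then $S$ runs of Algorithm 2.2, each started at the previous average $\bar x$, give $\|\hat x-x^*\|\le2^{-S}R$ under Assumption 3.1.*
2. *If $\Pi\le c\kappa/\log^5(4T)$ and $n\ge S(9T+V)+1$, then every deterministic method has $\|\hat x-x^*\|\ge5^{-S}R$ on some function satisfying Assumption 3.1.*

**Proof** The first statement follows from (9).

For the second, take $S$ copies of the construction in Section 4 on mutually orthogonal directions. Use the coordinates $t_i^q=5^qu_{q,i}^Tx/\lambda_i$ for $q=1,\dots,S$. Let $x^*$ be the point in the span of these directions at which all coordinates equal $K$. The operator $D$ now sums over all coordinates.

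Let $F^q$ be the function of copy $q$, with one change. For $q\ge2$, use

$$r_0^q=\operatorname{smin}(t_P^{q-1},\,t_1^q+b).$$

The last index of each copy thus acts as separator $0$ of the next.

Fix a smooth, compactly supported $\eta\ge0$ with $\eta'(0)=1$. With $\nu=c_0/(KPJ)$, define

$$Z^q=\nu K^2\big(1-\theta(16t_P^q/K-1)\big)\sum_{i=1}^P\lambda_i^2\,\eta(t_i^q/K),$$

$$f=\sum_{q=1}^S25^{-q}(F^q+Z^q)+\frac\nu2\|x-x^*\|^2 .$$

Then $f\ge0=f(x^*)$. For a sufficiently small absolute constant $c_0$, we have $Z^q+|DZ^q|\le K/16$. Moreover, $Z^q$ vanishes near every point with $t_P^q>K/8$.

Since $\sum_i\lambda_i^2\le3\lambda_P^2$, the product rule bounds the Hessian of $25^{-q}Z^q$ by $C\nu$. Consecutive copies share only one coordinate. The proof of Lemma 5.3 therefore gives $\|\nabla^2f\|\le CJ^2$.

Inequalities (12) and (13) remain valid for each copy, so $DF^q-\gamma F^q\ge-3K/8$ everywhere. If $q=1$ or $t_P^{q-1}\ge2b$, then (14) holds whenever all $t_l^q\ge-1$. In that case both conclusions of Lemma 5.2 hold for copy $q$.

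Let $q$ be the first copy with $t_P^q\le K/8$, if there is one, and recall that $K/8\ge2b$. Apply $D-\gamma$ to the sum over copies.

- Each earlier copy contributes a nonnegative amount.
- Copy $q$ contributes at least $25^{-q}K/16$.
- All later copies together contribute at least $-25^{-q}K/48$.

If there is no such $q$, every contribution is nonnegative. In either case the quadratic term gives

$$Df-\gamma f\ge\frac\nu2\|x-x^*\|^2 .$$

Thus (2) holds with $\mu=\nu/\gamma$. The ratio of the Lipschitz constant to this parameter is at most $C\gamma KPJ^3\le C\Pi J^5\le\kappa$.

Run Algorithm 4.1 through the $SP$ indices in order. At a query, every copy beyond the pointer has known value and zero gradient of $F^q$. Along each direction not yet chosen, the derivative of $25^{-q}Z^q$ cancels that of the quadratic term, because $\eta'(0)=1$. The value of the quadratic term depends only on $\|x\|$ and the known coordinates. Hence Lemma 5.4 still applies.

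Before the output, the pointer is at most $1+ST+S\bar V(2^J-1)\le SP$. Therefore $t_P^S(\hat x)=0$. Since $\|x^*\|^2\le3K^2PJ/24$,

$$\|\hat x-x^*\|\ge5^{-S}K\sqrt{PJ}\ge5^{-S}\|x^*\|.$$

Rescaling to the prescribed $L$ and $R$ completes the proof. ∎

## 7 Conclusion

(i) Sections 2 and 3 give a deterministic algorithm in which one search with logarithmically many function values accelerates a whole block of gradient steps. On smooth quasar-convex functions its error is $LR^2/\Pi$ up to logarithmic factors, in every dimension.

(ii) Sections 4 and 5 show that, for $\gamma T\ge1$ and sufficiently large dimension, no deterministic method improves this bound by more than logarithmic factors. This remains true with exact line searches or subspace minimizations in place of function evaluations. Section 6 gives the corresponding result for linear convergence. For star-convex functions and $1\le V\le T$, the attainable accuracy is governed by the product of the two evaluation counts.

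The exact powers of the logarithms remain open. The results concern worst-case evaluation counts, and we have not tested the algorithm numerically.
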